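# AN ELEMENTARY PROOF OF OETTLI'S THEOREM ON GENERALIZED MONOTONE EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note proves Oettli's existence theorem for scalar equilibria under generalized monotonicity [8, Theorem 1], with its hypotheses unchanged, without the KKM lemma, Sperner's lemma or any fixed point theorem. We begin with an intersection lemma for convex sets in Euclidean space, obtained by minimizing a distance. From it we derive the theorem, and then the vectorial and multivalued results that rest on the theorem in [8].

## 1. The equilibrium problem

Throughout the note,

$X$ denotes a real topological vector space;

$K$ denotes a nonempty convex subset of $X$;

$[x,y]$, $]x,y]$, $]x,y[$ denote the sets of points $(1-s)x+sy$ with $0\le s\le 1$, $0<s\le 1$, $0<s<1$, respectively.

For $f:K\times K\to\mathbf R$, the equilibrium problem asks for a point $x^*$ with

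$$x^*\in K,\qquad f(x^*,y)\ge 0\quad\forall y\in K. \tag{1}$$

Oettli [8, Theorem 1] solved (1) under a monotonicity condition linking $f$ to a second function $g$. From this he recovered a result of Bianchi, Hadjisavvas and Schaible [3] on vector equilibria. His proof rests on Fan's version [5] of the KKM lemma, and hence on Sperner's lemma or Brouwer's theorem. Using Browder's fixed point theorem [4] instead leaves this dependence in place.

For maps with convex values the KKM lemma has elementary proofs, due to Granas and Lassonde [6], [7]; see also [2]. But the sets that are intersected in [8] need not be convex (Remark 1), and we know of no earlier proof of the full theorem that avoids a result equivalent to Brouwer's.

We shall see that no such result is needed. In [8], monotonicity enters only after the KKM lemma has supplied a point. Here it is used to prove existence itself. The only tools are compactness, in the form of Lebesgue numbers and attained minima, and the convexity of the distance to a convex set.

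## 2. The scalar case

The following lemma turns local common points into a global one.

**Lemma 1.** *Let $C\subseteq\mathbf R^n$ be nonempty, compact and convex, and let $G(z)$, $z\in C$, be closed convex subsets of $C$. Assume:*

(a) *every point of $C$ has a neighbourhood $U$ in $C$ with $\bigcap_{z\in U}G(z)\ne\emptyset$;*

(b) *if $z,y\in C$, $u\in\,]z,y[$ and $y\in G(u)$, then $y\in G(z)$.*

*Then $\bigcap_{z\in C}G(z)\neq\emptyset$.*

*Proof.* Rescale so that $\operatorname{diam}C\le1$, and put $B(x,q):=\{z\in C : |z-x|^2\le q\}$. Call $E\subseteq C$ *good* if the sets $G(z)$, $z\in E$, have a common point. By (a) and Lebesgue's number lemma, there is $\varepsilon\in\,]0,1]$ such that $B(x,\varepsilon)$ is good for all $x\in C$. Let $s:=\varepsilon/6$ and $t:=s^2$. Since $B(x,q)=C$ for $q\ge1$, it suffices to prove the following claim:

*If $q\ge\varepsilon$ and $B(x,q)$ is good for all $x\in C$, then $B(x,q+\varepsilon t)$ is good for all $x\in C$.*

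Fix $x$, take it as the origin, and set

$$A:=B(0,q-3t),\qquad B:=B(0,q+\varepsilon t).$$

The set $A$ contains $0$ and is good, so $Y:=\bigcap_{z\in A}G(z)$ is nonempty, compact and convex. Choose $y\in Y$ minimizing over $Y$ the Lipschitz function

$$\mu(y):=\sup_{z\in B}\operatorname{dist}(y,G(z)).$$

We show that $A$ and the part of $B$ where $y$ fails fit together into a ball shifted towards $y$:

$$A\cup\{z\in B : y\notin G(z)\}\subseteq B(ty,q). \tag{2}$$

For $z\in A$ we have $|z-ty|^2\le q-3t+2t+t^2\le q$. For $z\in B$ with $y\notin G(z)$, condition (b) shows that $z+s(y-z)\notin A$. Thus

$$q-3t<|z+s(y-z)|^2\le q+2t+2s\langle z,y-z\rangle ,$$

which gives $-2\langle z,y-z\rangle<5s$. Consequently

$$|z-ty|^2=(1-2t)|z|^2-2t\langle z,y-z\rangle+t^2|y|^2\le (q-\varepsilon t)+5st+st=q,$$

and (2) is proved.

As $ty\in C$, the set $B(ty,q)$ is good. By (2) there is therefore $y'\in Y$ such that each $G(z)$, $z\in B$, contains $y$ or $y'$. Suppose that $\mu(y)>0$, and take $0<\theta<\mu(y)\le 1$. The point $(1-\theta)y+\theta y'$ lies in $Y$. For $z\in B$, its distance from $G(z)$ is at most $\theta$ if $y\in G(z)$, and at most $(1-\theta)\mu(y)$ if $y'\in G(z)$. This contradicts the choice of $y$. So $\mu(y)=0$, and $B$ is good. □

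We can now prove [8, Theorem 1]. Write $f\wedge g$ for the pointwise minimum of $f$ and $g$.

**Theorem 1** (Oettli). *Problem (1) has a solution whenever $f,g:K\times K\to\mathbf R$ have the following properties for all $x,y\in K$:*

(i) $(f\wedge g)(x,x)\ge0$;

(ii) *the set $\{\xi\in K : g(y,\xi)\le0\}$ is closed in $K$;*

(iii) *the set $W(x):=\{\xi\in K : f(x,\xi)<0\}$ is convex;*

(iv) *$f(x,y)\ge0$ implies $g(y,x)\le0$;*

(v) *if $u\in\,]x,y[$, $g(u,x)\le0$ and $f(u,y)<0$, then $(f\wedge g)(u,\xi)<0$ for all $\xi\in\,]x,y]$;*

(vi) *the set $\{\xi\in[x,y] : f(\xi,y)\ge0\}$ is closed in $[x,y]$;*

(vii) *for some compact $D\subseteq K$, closed in $K$, and some $y^*\in D$, one has $f(\cdot,y^*)<0$ on $K\setminus D$.*

*Proof.* By (i), the conclusion of (v) fails at $\xi=u$. Together with (iv) this gives, for $x,y\in K$ and $u\in\,]x,y[$,

$$f(u,y)<0\ \Longrightarrow\ g(u,x)>0\ \Longrightarrow\ f(x,u)<0. \tag{3}$$

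Assume that (1) has no solution.

*Reduction to a polytope.* Given $x\in K$, choose $y\in K$ with $f(x,y)<0$. By (vi) there is $u\in\,]x,y[$ with $f(u,y)<0$, and then $g(u,x)>0$ by (3). By (ii) and (iv), $f(\cdot,u)<0$ on an open neighbourhood of $x$ in $K$. Cover $D$ by finitely many such neighbourhoods, and add the set $K\setminus D$ with the point $y^*$. We obtain an open cover $O_1,\dots,O_m$ of $K$ and points $y_1,\dots,y_m\in K$ with $f(\cdot,y_i)<0$ on $O_i$.

Let $C:=\operatorname{conv}\{y_1,\dots,y_m\}$, and give its linear span a Euclidean norm. The inclusion of this Euclidean space in $X$ is continuous, so the sets $O_i\cap C$ are open in $C$. Choose $\delta>0$ such that each set $\{z\in C:|z-x|\le2\delta\}$, $x\in C$, lies in some $O_i$.

*Application of Lemma 1.* For $z\in C$ let

$$V(z):=\{y\in C :\ ]z,y]\text{ meets }W(z)\}=C\cap\Big(z+\bigcup_{\lambda\ge1}\lambda\,(W(z)-z)\Big).$$

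This set is convex by (iii), and $z\notin V(z)$ by (i). Moreover, for $z,y\in C$ and $u\in\,]z,y[$,

$$y\in V(u)\ \Longrightarrow\ y\in V(z). \tag{4}$$

Indeed, if $w\in\,]u,y]$ and $f(u,w)<0$, then $u\in\,]z,w[$, so $u\in W(z)$ by (3).

To obtain closed sets, put

$$Q(z):=\bigcap\{V(z') : z'\in C,\ |z'-z|\le\delta\},$$

and let $G(z)$ be the Euclidean closure of the convex set $Q(z)$. By the choice of $\delta$, for each $x\in C$ some $y_i$ belongs to all $Q(z)$ with $|z-x|\le\delta$. This is (a).

For (b), let $u=(1-s)z+sy$ with $0<s<1$, and let $y\in G(u)$. Take any $y'\in Q(u)$ with $|y'-y|\le\delta$. If $z'\in C$ and $|z'-z|\le\delta$, then $u':=(1-s)z'+sy'$ lies in $C$ and within $\delta$ of $u$. Hence $y'\in V(u')$, and $y'\in V(z')$ by (4). Thus $y'\in Q(z)$. Since $y'$ can be taken arbitrarily close to $y$, we get $y\in G(z)$.

Lemma 1 now yields a point $y$ common to all $G(z)$. In particular $y\in G(y)$, so some $y'\in Q(y)$ satisfies $|y'-y|\le\delta$. But then $y'\in V(y')$, a contradiction. □

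Implication (3) and its combination with (vi) come from Oettli's proof. The passage to a polytope through a finite cover is the familiar one from [4]. Minimizing the largest distance to a family of convex sets is a classical device, used for Helly's theorem in [9] and for the convex KKM principle in [7]. What we add is the enlargement of balls by means of (2), and the construction of sets $G(z)$ to which it applies.

*Remark 1.* The hypotheses of Theorem 1 hold for $K=[-1,1]^2$, $f(x,y)=\max_i(y_i-x_i)$ and $g(x,y)=\min_i(y_i-x_i)$. The proof in [8] intersects the closures of the sets $\{\xi : f(\xi,y)\ge0\}$, and then the sets $\{\xi : g(y,\xi)\le0\}$. For $y=0$ both equal $\{\xi\in K:\min_i\xi_i\le0\}$, which is not convex. So the convex KKM principle cannot simply be substituted into that proof.

*Remark 2.* We bypass Lemma 1 of [8]. We reprove neither that lemma nor Fan's classical theorem, which is its other special case [8, Theorem 2]. Both contain Brouwer's theorem: for a continuous self-map $h$ of a nonempty compact convex set in $\mathbf R^n$, take $f(x,y)=\langle x-h(x),y-x\rangle$. The elementary proof of Theorem 1 is made possible by (3), which those statements do not assume.

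## 3. Passage to the vectorial case

In [8] the vectorial results are derived from Theorem 1 through gauge functions built on a weak\* compact base of the polar cone. As observed there, only the signs of $f$ and $g$ matter. Indicator functions therefore suffice.

**Corollary 1.** *Let $Z$ be a set with subsets $P,N,M$, where $P\cap N=\emptyset$. Suppose that $F:K\times K\to Z$ has the following properties for all $x,y\in K$:*

(i) $F(x,x)\in P$;

(ii) *the set $\{\xi\in K : F(y,\xi)\notin M\}$ is closed in $K$;*

(iii) *the set $\{\xi\in K : F(x,\xi)\in N\}$ is convex;*

(iv) *$F(x,y)\notin N$ implies $F(y,x)\notin M$;*

(v) *if $u\in\,]x,y[$, $F(u,x)\notin M$ and $F(u,y)\in N$, then $F(u,\xi)\notin P$ for all $\xi\in\,]x,y]$;*

(vi) *the set $\{\xi\in[x,y] : F(\xi,y)\notin N\}$ is closed in $[x,y]$;*

(vii) *for some compact $D\subseteq K$, closed in $K$, and some $y^*\in D$, one has $F(\xi,y^*)\in N$ for all $\xi\in K\setminus D$.*

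*Then some $x^*\in K$ satisfies $F(x^*,y)\notin N$ for all $y\in K$.*

*Proof.* Put $f:=-\mathbf 1_N\circ F$ and $g:=\mathbf 1_M\circ F$. By (i), the conclusion of (v) fails at $\xi=u$, so its premise never holds. Hence condition (v) of Theorem 1 is satisfied vacuously. Condition (i) of Theorem 1 follows from (i) and $P\cap N=\emptyset$. The other conditions and the conclusion translate literally. □

Now let $Z$ be a real topological vector space, and let $P\ne Z$ be a closed convex cone with nonempty interior. Then $P\cap(-\operatorname{int}P)=\emptyset$, since otherwise $0\in\operatorname{int}P$. The choices

$$(N,M)=(-\operatorname{int}P,\ \operatorname{int}P)\qquad\text{and}\qquad (N,M)=(Z\setminus P,\ Z\setminus(-P))$$

give Corollaries 1 and 2 of [8], respectively. Local convexity of $Z$ is not used.

## 4. Multivalued mappings

Keep the space $Z$ and the cone $P$ of the last paragraph, and let the values of $F$ be nonempty subsets of $Z$. Section 4 of [8] concerns the problem

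$$x^*\in K,\qquad F(x^*,y)\not\subseteq-\operatorname{int}P\quad\forall y\in K; \tag{5}$$

see [1] for a related result under an abstract monotonicity condition.

Regard $F$ as a mapping into the set of all nonempty subsets of $Z$. For $P,N,M$ in Corollary 1, take the families of nonempty subsets of $P$, $-\operatorname{int}P$ and $\operatorname{int}P$, respectively. Conditions (i)–(vii) then ensure that (5) is solvable. They are the conditions that Theorem 1 produces for the functions $f,g$ of [8, Section 4]. Here $Z$ need not be a Banach space, and the values of $F$ need not be compact.
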